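# A SHORT PROOF OF LOW-RANK MATRIX RECOVERY FROM STRUCTURALLY RANDOM MEASUREMENTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A structurally random operator flips the signs of the entries of an $m\times n$ matrix at random, applies a unitary transform with entries of size $\mathcal O(1/\sqrt{mn})$, and keeps each coefficient independently with probability $M/mn$. Do, Chen, Nguyen, Gan and Tran [1] stated that nuclear norm minimization recovers matrices of rank $r$ from such measurements once $M$ is of order $r(m+n)\log^3 mn$. This paper gives a short and complete proof. It shows that $M$ of order $r(m+n)\log^2 mn$ already suffices, for all matrices of rank at most $r$ simultaneously, with probability at least $1-1/mn$. The proof examines the kernel of the operator directly, using one greedy iteration and the fact that a random sample rarely misses a large fixed set. It needs no restricted isometry property, Johnson–Lindenstrauss embedding, chaining or dual certificate. Its only outside tools are the Golden–Thompson inequality, Hoeffding's inequality and a net of the Euclidean sphere.

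***Index Terms***— Rank minimization, nuclear norm, structurally random matrices, null space property, matrix exponentiated gradient

## 1. INTRODUCTION

Given a linear map $\mathcal A$ on $m\times n$ matrices and an observation $\mathbf b$, affine rank minimization is the problem

$$\min\ \operatorname{rank}(\mathbf X)\qquad\text{s.t.}\qquad \mathcal A(\mathbf X)=\mathbf b. \tag{1}$$

Its usual convex relaxation replaces the rank by the sum of the singular values:

$$\min\ \|\mathbf X\|_*\qquad\text{s.t.}\qquad \mathcal A(\mathbf X)=\mathbf b. \tag{2}$$

Recht, Fazel and Parrilo [2] proved that the two problems have the same solution for Gaussian and similar maps with enough rows. Such maps are expensive to store and to apply, so the authors of [1] replaced them with the structurally random matrices (SRM) of [3].

Let $d=mn\ge2$, $0<M\le d$ and $p=M/d$. The SRM operator with the local randomizer is

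$$\mathcal A(\mathbf X)=p^{-1/2}\,\mathbf{DFR}\operatorname{vec}(\mathbf X), \tag{3}$$

where

- $\mathbf R$ is diagonal, with independent uniform signs on its diagonal;
- $\mathbf F$ is a fixed $d\times d$ orthogonal or unitary matrix with $|F_{ij}|\le\sqrt{c/d}$;
- $\mathbf D$ keeps the coordinates in a random set $\Omega\subseteq\{1,\dots,d\}$, which contains each index with probability $p$, independently of the other indices and of $\mathbf R$.

Theorem 3.1 of [1] asserts that (2) solves (1) when $M$ is of order $r(m+n)\log^3 mn$. The argument sketched there, whose details were deferred, combines the covering method of [2] with a bound saying that the vector $\mathbf{FR}\operatorname{vec}(\mathbf X)$ is flat. That bound is stated for one matrix but used on a whole net, and it does not hold uniformly. For the Walsh–Hadamard transform, a unit-norm matrix with a single nonzero row of suitable signs has a coefficient of size $\sqrt{n/d}$.

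A complete proof can be assembled from later work in four stages:

1. Prove the restricted isometry property (RIP) of $p^{-1/2}\mathbf{DF}$ for sparse vectors.
2. Convert it into a Johnson–Lindenstrauss embedding by the theorem of Krahmer and Ward [4].
3. Cover the low-rank matrices by a net.
4. Deduce recovery from the resulting matrix RIP [2].

See [5, 6] for results of this kind. The sparse RIP bound of Haviv and Regev [7] leads to three logarithms. The recent bound of Burstein, Iosevich and Krause [8], stated for transforms with entries of constant modulus, leads to two. Another route views the measurements as coefficients in a basis of matrices with small operator norm. For such bases, Gross [9] recovers one fixed matrix by constructing a dual certificate. Liu [10] recovers all low-rank matrices, with six logarithms, by Dudley's inequality and entropy duality.

The closest work to this paper is [8], with its companion [11]. They introduced the principle, also used here, that a single potential can pay for the corrections to an approximation at all scales, after which the possible corrections are counted. The proof in [8] concerns vectors. It uses geometric amplitude levels, threshold predictions and a second independent sample; its Remark 1.5 notes that the second sample can be avoided at the price of a $\log^2$ bound. Our iteration is a form of the matrix exponentiated gradient method [12]. Counting the outputs of a learning algorithm is an older idea [13, 14], and so is deducing recovery from a comparison of norms on the kernel [15].

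In this paper, three choices shorten the argument. First, the potential acts on matrices, so the sparse RIP, the embedding theorem and the net of low-rank matrices are not needed. Second, each step is proportional to the current error, which removes the amplitude levels. Third, we study only matrices whose sampled coefficients vanish. The only fact needed about the downsampler is then

$$P(S\cap\Omega=\emptyset)=(1-p)^{|S|}\le e^{-p|S|}\qquad\text{for a fixed set }S. \tag{4}$$

Sections 2 and 3 contain the entire proof.

## 2. ALGORITHM DESCRIPTION

The algorithm in this section is a device for the proof and is never run by the decoder. It approximates the coefficients of a matrix by those of matrices with short descriptions.

We work over $\mathbb C$, which includes the real case. Write $\langle\mathbf X,\mathbf Y\rangle=\operatorname{tr}(\mathbf X^*\mathbf Y)$, and let $\|\cdot\|$ be the operator norm, so that $|\langle\mathbf X,\mathbf Y\rangle|\le\|\mathbf X\|_*\|\mathbf Y\|$. Put $L=\log(m+n)$. Since $d\ge2$, we have $1\le L\le2\log d$.

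For $\mathbf Y\in\mathbb C^{m\times n}$, define

$$\widehat{\mathbf Y}=\begin{pmatrix}\mathbf 0&\mathbf Y\\ \mathbf Y^*&\mathbf 0\end{pmatrix},\qquad f(\mathbf Y)=\log\operatorname{tr}e^{\widehat{\mathbf Y}},\qquad \rho(\mathbf Y)=\frac{e^{\widehat{\mathbf Y}}}{\operatorname{tr}e^{\widehat{\mathbf Y}}}.$$

Then $f(\mathbf 0)=L$. Also $f(\mathbf Y)\ge\|\mathbf Y\|$, because $\|\mathbf Y\|$ is an eigenvalue of $\widehat{\mathbf Y}$.

Let $\mathbf G(\mathbf Y)$ be twice the upper right $m\times n$ block of $\rho(\mathbf Y)$. The matrix $\rho(\mathbf Y)$ is positive definite with trace one, so for every $\mathbf H$,

$$\operatorname{Re}\langle\mathbf G(\mathbf Y),\mathbf H\rangle=\operatorname{tr}\big(\rho(\mathbf Y)\widehat{\mathbf H}\big)\le\|\mathbf H\|.$$

Hence $\|\mathbf G(\mathbf Y)\|_*\le1$.

The Golden–Thompson inequality [16, 17] states that $\operatorname{tr}e^{\mathbf U+\mathbf V}\le\operatorname{tr}(e^{\mathbf U}e^{\mathbf V})$ for Hermitian $\mathbf U,\mathbf V$. Combine it with $\log s\le s-1$ and with $e^x\le1+x+x^2$ for $|x|\le1$. For $\|\mathbf H\|\le1$, this gives

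$$f(\mathbf Y+\mathbf H)-f(\mathbf Y)\le\log\operatorname{tr}\big(\rho(\mathbf Y)e^{\widehat{\mathbf H}}\big)\le\operatorname{Re}\langle\mathbf G(\mathbf Y),\mathbf H\rangle+\|\mathbf H\|^2. \tag{5}$$

Now fix matrices $\mathbf B_1,\dots,\mathbf B_d$ with $\|\mathbf B_i\|\le1$. Given a target $\mathbf Z$ with $\|\mathbf Z\|_*\le1$, start from $\mathbf Y_0=\mathbf 0$ and repeat the following for $t=0,\dots,d-1$.

**Step 1** Choose $i$ so that $w=\langle\mathbf B_i,\mathbf Z-\mathbf G(\mathbf Y_t)\rangle$ has the largest modulus. Call this modulus $e_t$, and note that $e_t\le2$.

**Step 2** Obtain $\lambda$ from $w/2$ by rounding its real and imaginary parts toward zero to multiples of $1/d$.

**Step 3** Set $\mathbf Y_{t+1}=\mathbf Y_t+\lambda\mathbf B_i$.

Since $|\lambda|\le1$, there are at most $d(2d+1)^2\le9d^3$ possible pairs $(i,\lambda)$ in each iteration. Therefore $\mathbf Y_t$ belongs to a family $\mathcal Y_t$ that depends only on the $\mathbf B_i$, not on $\mathbf Z$, and

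$$|\mathcal Y_t|\le(9d^3)^t. \tag{6}$$

**Proposition 2.1.** *For every target with $\|\mathbf Z\|_*\le1$, the errors satisfy $\sum_{t<d}e_t^2\le8L$.*

*Proof.* The potential $\Phi(\mathbf Y)=f(\mathbf Y)-\operatorname{Re}\langle\mathbf Z,\mathbf Y\rangle$ is nonnegative, and $\Phi(\mathbf 0)=L$. By (5),

$$\Phi(\mathbf Y_{t+1})-\Phi(\mathbf Y_t)\le|\lambda|^2-\operatorname{Re}(\lambda\bar w)=\Big|\lambda-\frac w2\Big|^2-\frac{e_t^2}4\le\frac2{d^2}-\frac{e_t^2}4 .$$

Summing over $t$ gives $\sum_{t<d}e_t^2\le4L+8/d\le8L$. □

## 3. THEORETICAL ANALYSIS

The main result is the following.

**Theorem 3.1.** *There is an absolute constant $C$ with the following property. Let $\mathcal A$ be the operator (3), let $r\ge1$, and suppose that*

$$M\ge C\,c\,r(m+n)\log(m+n)\log(mn). \tag{7}$$

*Then, with probability at least $1-1/mn$, every matrix $\mathbf X$ of rank at most $r$ is the unique solution of both (1) and (2) with $\mathbf b=\mathcal A(\mathbf X)$.*

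This contains Theorem 3.1 of [1] and saves one logarithm. The uniformity over $\mathbf X$ and the success probability are those claimed in Lemma 3.1 of [1]. The proof gives $C=5\cdot10^5$, which we have not tried to optimize.

*Proof.* Define matrices $\mathbf W_1,\dots,\mathbf W_d$ by

$$\langle\mathbf W_i,\mathbf X\rangle=(\mathbf{FR}\operatorname{vec}(\mathbf X))_i .$$

They form an orthonormal basis of $\mathbb C^{m\times n}$. A matrix $\mathbf Z$ lies in the kernel of $\mathcal A$ exactly when $\langle\mathbf W_i,\mathbf Z\rangle=0$ for all $i\in\Omega$. The random signs are used only to make this basis small in operator norm.

**Proposition 3.1.** *With probability at least $1-1/(2d)$, every $\mathbf W_i$ satisfies $\|\mathbf W_i\|\le\mu:=12\sqrt{c(m+n)/d}$.*

*Proof.* Let $\mathbf T$ be the real or imaginary part of some $\mathbf W_i$. Its entries are independent signs multiplied by fixed numbers of modulus at most $\sqrt{c/d}$. For real unit vectors $\mathbf u,\mathbf v$, the quantity $\mathbf u^T\mathbf T\mathbf v$ is thus a sum of independent signs whose squared coefficients total at most $c/d$. Hoeffding's inequality gives

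$$P(\mathbf u^T\mathbf T\mathbf v>\mu/4)\le e^{-9(m+n)/2}.$$

The two unit spheres have $\frac14$-nets with at most $9^m$ and $9^n$ points, and $\|\mathbf T\|$ is at most twice the maximum of $\mathbf u^T\mathbf T\mathbf v$ over these nets [18, Ch. 4]. Hence

$$P(\|\mathbf T\|>\mu/2)\le9^{m+n}e^{-9(m+n)/2}\le e^{-2(m+n)}\le\frac1{4d^2}.$$

Take a union bound over the $2d$ choices of $\mathbf T$. □

The downsampler is handled by the next proposition.

**Proposition 3.2.** *Fix $\mathbf B_1,\dots,\mathbf B_d$ with $\|\mathbf B_i\|\le1$. With probability at least $1-1/(2d)$ over $\Omega$, every $\mathbf Z$ with $\langle\mathbf B_i,\mathbf Z\rangle=0$ for all $i\in\Omega$ satisfies*

$$\sum_{i=1}^d|\langle\mathbf B_i,\mathbf Z\rangle|^2\le\frac{330\,L\log d}{p}\,\|\mathbf Z\|_*^2. \tag{8}$$

*Proof.* Let $k=\lceil8p^{-1}\log d\rceil\le10p^{-1}\log d$. For each $t\ge0$ with $(t+1)k\le d$ and each $\mathbf Y\in\mathcal Y_t$, let $S_t(\mathbf Y)$ consist of the $(t+1)k$ indices $i$ with the largest values of $|\langle\mathbf B_i,\mathbf G(\mathbf Y)\rangle|$. Ties are broken by index. These sets do not depend on $\Omega$. By (4) and (6), the probability that $\Omega$ misses any of them is at most

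$$\sum_{t\ge0}(9d^3)^t\,d^{-8(t+1)}\le2d^{-8}\le\frac1{2d}.$$

Suppose from now on that $\Omega$ meets all of them.

Take $\mathbf Z$ as in the statement, scaled so that $\|\mathbf Z\|_*=1$, and run the algorithm with this target. Write $y_i=\langle\mathbf B_i,\mathbf Z\rangle$. For a given $t$ with $(t+1)k\le d$, write $g_i=\langle\mathbf B_i,\mathbf G(\mathbf Y_t)\rangle$. By Step 1, $|y_i-g_i|\le e_t$ for all $i$.

Choose $j\in S_t(\mathbf Y_t)\cap\Omega$. Since $y_j=0$, we have $|g_j|\le e_t$. Every $i\notin S_t(\mathbf Y_t)$ therefore satisfies

$$|y_i|\le|g_i|+e_t\le|g_j|+e_t\le2e_t .$$

In other words, at most $(t+1)k$ of the numbers $|y_i|$ exceed $2e_t$.

Sort the $|y_i|$ in decreasing order and cut the list into blocks of length $k$, the last possibly shorter. The entries of the first block are at most $1$. Those of the following blocks are at most $2e_0,2e_1,\dots$, respectively. Proposition 2.1 now gives

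$$\sum_i|y_i|^2\le k\Big(1+4\sum_{t<d}e_t^2\Big)\le33\,kL,$$

which implies (8). □

Condition on a value of $\mathbf R$ for which the bound of Proposition 3.1 holds, and apply Proposition 3.2 to $\mathbf B_i=\mathbf W_i/\mu$. By Parseval's identity and (7), with probability at least $1-1/d$ overall, every nonzero $\mathbf Z\in\ker\mathcal A$ satisfies

$$\|\mathbf Z\|_F^2\le\frac{330\cdot144\,c(m+n)L\log d}{M}\,\|\mathbf Z\|_*^2<\frac{\|\mathbf Z\|_*^2}{9r}. \tag{9}$$

The passage from (9) to recovery is standard, and we include it for completeness. Let $\mathbf X$ have rank at most $r$, and let $\mathbf P,\mathbf Q$ be the orthogonal projections onto the ranges of $\mathbf X$ and $\mathbf X^*$. The map

$$\mathbf V\mapsto\mathbf{PVQ}+\mathbf P^\perp\mathbf V\mathbf Q^\perp=\tfrac12\big(\mathbf V+(\mathbf P-\mathbf P^\perp)\mathbf V(\mathbf Q-\mathbf Q^\perp)\big)$$

does not increase the nuclear norm, because $\mathbf P-\mathbf P^\perp$ and $\mathbf Q-\mathbf Q^\perp$ are unitary. The nuclear norm is also additive over the two diagonal blocks. Thus, for nonzero $\mathbf Z\in\ker\mathcal A$,

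$$\begin{aligned}\|\mathbf X+\mathbf Z\|_*&\ge\|\mathbf X+\mathbf{PZQ}\|_*+\|\mathbf P^\perp\mathbf Z\mathbf Q^\perp\|_*\\&\ge\|\mathbf X\|_*+\|\mathbf Z\|_*-\|\mathbf{PZQ}\|_*-\|\mathbf{PZ}\|_*-\|\mathbf P^\perp\mathbf{ZQ}\|_*\\&\ge\|\mathbf X\|_*+\|\mathbf Z\|_*-3\sqrt r\,\|\mathbf Z\|_F\;>\;\|\mathbf X\|_* .\end{aligned}$$

The last line uses (9) and the fact that each subtracted matrix has rank at most $r$ and Frobenius norm at most $\|\mathbf Z\|_F$.

So $\mathbf X$ is the unique solution of (2). The same conclusion applies to any feasible matrix of rank at most $r$, so there is no such matrix other than $\mathbf X$. Hence $\mathbf X$ is also the unique solution of (1). □

## 4. FURTHER RESULTS

Theorem 3.1 does not depend on this section. We show here that the same iteration also gives the restricted isometry property claimed in Lemma 3.1 of [1].

**Proposition 4.1.** *Let $\mathcal A$ be the operator (3) and let $0<\delta<1$. Suppose that (7) holds with $C$ replaced by $C'\delta^{-4}$, where $C'$ is a large absolute constant. Then, with probability at least $1-1/mn$,*

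$$\big|\|\mathcal A(\mathbf Z)\|^2-\|\mathbf Z\|_F^2\big|\le\delta\|\mathbf Z\|_F^2$$

*for all $\mathbf Z$ with $\|\mathbf Z\|_*\le\sqrt r\|\mathbf Z\|_F$, and in particular for all $\mathbf Z$ of rank at most $r$.*

*Proof.* Condition on $\mathbf R$ and take $\mathbf B_i=\mathbf W_i/\mu$ as before. Let $0<\epsilon\le\frac12$, and put $\nu(S)=|S\cap\Omega|/p$ and $\kappa=10\log d/(\epsilon p)$.

Bernstein's inequality [18, Ch. 2] says that a binomial variable with mean $h$ deviates from $h$ by more than $\sqrt{2hx}+2x/3$ with probability at most $2e^{-x}$. This deviation is at most $\epsilon h+x/\epsilon$.

For each $t<d$ and $\mathbf Y\in\mathcal Y_t$, there are at most $d$ nonempty level sets $S=\{i:|\langle\mathbf B_i,\mathbf G(\mathbf Y)\rangle|>u\}$. Apply the inequality to each of them with $x=10(t+1)\log d$. Except with probability $\sum_t2d(9d^3)^td^{-10(t+1)}\le1/(2d)$, all these sets satisfy

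$$\big|\nu(S)-|S|\big|\le\epsilon|S|+\kappa(t+1). \tag{10}$$

Now let $\|\mathbf Z\|_*=1$, run the algorithm, and put $y_i=\langle\mathbf B_i,\mathbf Z\rangle$. For $u>0$, define

$$T_\pm(u)=\{i:|y_i|>(1\pm\epsilon)u\},\qquad\tau(u)=\#\{t<d:e_t>\epsilon u\}.$$

If $\tau(u)<d$, then some $t\le\tau(u)$ has $e_t\le\epsilon u$. The level set of $\mathbf Y_t$ at height $u$ then contains $T_+(u)$ and is contained in $T_-(u)$. By (10),

$$\begin{aligned}\nu(T_+(u))&\le(1+\epsilon)|T_-(u)|+\kappa(\tau(u)+1),\\ \nu(T_-(u))&\ge(1-\epsilon)|T_+(u)|-\kappa(\tau(u)+1).\end{aligned}$$

Both inequalities are trivial if $\tau(u)=d$, because $\kappa d\ge d/p$.

Multiply them by $2u$ and integrate over $[0,2]$. This range suffices because $|y_i|\le1\le2(1-\epsilon)$. Proposition 2.1 gives

$$\int_0^22u(\tau(u)+1)\,du\le4+8L\epsilon^{-2}\le9L\epsilon^{-2}.$$

With $a=p^{-1}\sum_{i\in\Omega}|y_i|^2$ and $b=\sum_i|y_i|^2$, we obtain

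$$\frac a{(1+\epsilon)^2}\le\frac{(1+\epsilon)b}{(1-\epsilon)^2}+\frac{9\kappa L}{\epsilon^2},\qquad\frac a{(1-\epsilon)^2}\ge\frac{(1-\epsilon)b}{(1+\epsilon)^2}-\frac{9\kappa L}{\epsilon^2}.$$

Since $\mu^2a=\|\mathcal A(\mathbf Z)\|^2$ and $\mu^2b=\|\mathbf Z\|_F^2$, there is an absolute constant $C_1\ge1$ such that

$$\big|\|\mathcal A(\mathbf Z)\|^2-\|\mathbf Z\|_F^2\big|\le C_1\Big(\epsilon\|\mathbf Z\|_F^2+\frac{c(m+n)L\log d}{\epsilon^3M}\Big).$$

Choose $\epsilon=\delta/(2C_1)$ and use $\|\mathbf Z\|_F^2\ge1/r$. □

After Proposition 3.1, the proofs use only the orthonormality of the $\mathbf W_i$ and the bound on their operator norms. They therefore apply to any fixed orthonormal basis of $n\times n$ matrices with $\|\mathbf W_i\|\le K/\sqrt n$, such as the Pauli basis. For fixed $\delta$ and Bernoulli sampling, they give the RIP from $\mathcal O(K^2rn\log^2n)$ expected samples. The bound in [10] is $\mathcal O(K^2rn\log^6n)$, for sampling with replacement and with a better dependence on $\delta$.

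## 5. CONCLUSIONS

For the SRM operator (3) with $c=\mathcal O(1)$, nuclear norm minimization recovers every matrix of rank at most $r$ from $\mathcal O(r(m+n)\log^2mn)$ expected measurements, with probability at least $1-1/mn$. The random signs make the measurement matrices small in operator norm. A greedy iteration then confines the large coefficients of any matrix in the kernel to small sets, and this rules out kernel matrices that are close to low rank. One logarithm is the initial value of the potential, and the other is the cost of recording one step.
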